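# The Price of Orthogonalization in Transfer Learning with Mallows' Cp

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is lost when the TLCp criterion of Chen, Sahinidis and Gao is solved approximately by orthogonalizing the target and source designs. We consider two tasks with the same $k$ coefficients and with sample sizes $n$ and $m$. Their Gram matrices have condition number at most $\kappa$ and agree up to a factor $e^{\varepsilon}$, where $\varepsilon\le1$. The exact TLCp estimator has prediction risk $O(k\sigma^2/(n+m))$. For coefficients on the scale of the selection threshold, we prove that the best worst-case risk of the approximate estimator, over all orthogonalization rules and all tunings, has order
$$\frac{k\sigma^2}{n+m}+\frac{k\sigma^2}{n}\min\{1,\varepsilon^2\log^2K\},\qquad K=\min\{k,\log\kappa\},$$
once $K$ exceeds an absolute constant. Symmetric orthogonalization attains this order, whereas the Gram–Schmidt process has $K=k$ even when $\kappa=2$. The loss persists when $\ell$ target and $\ell$ source designs are orthogonalized jointly, with randomization allowed. For $\varepsilon\ge1/K$, the exact order then has $K=\min\{k,\log\kappa,\log\ell\}$. The lower bounds come from a geometric obstruction that holds for every way of factoring positive definite matrices, and we find its sharp leading constant.

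## 1. Introduction

Information criteria such as Mallows' Cp (Mallows, 1973) are standard tools for selecting features from small samples. When a related data set is available, it is natural to let it take part in the selection. Chen et al. (2021) did so by combining Cp with the parameter sharing of Evgeniou and Pontil (2004). Their criterion, TLCp, has a closed-form solution for orthogonal designs, and they gave conditions under which it improves on Cp.

For other designs, TLCp requires a search over subsets. Chen et al. therefore introduced the *approximate TLCp* estimator, which orthogonalizes each design, applies the closed-form solution, and transforms back. Their theory allows any orthogonalization, and their guidelines use Gram–Schmidt. Their Theorem 28 gives a squared error of order $1/n$, a rate that needs no source data. In their Section 6.3, they suggest that orthogonalization can change how similar the two tasks are. Our goal is to find the size of this effect and to decide whether a better orthogonalization can remove it.

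An orthogonalization is a factorization $\Sigma=W^\top W$ of the Gram matrix, so the closest earlier work is in matrix perturbation theory. Drmač et al. (1994) and Edelman and Mascarenhas (1995) showed that the Cholesky factor amplifies relative perturbations by $O(\log k)$ in operator norm. Reeves (2025) gives a recent statistical use of this bound. Mathias (1997) obtained the same order for the symmetric square root. The logarithm is the norm of triangular truncation (Kwapień and Pełczyński, 1970; Angelos et al., 1992). Each of these results treats one particular factorization. We know of no published lower bound that grows with $k$ and covers all factorizations, or factors chosen jointly for a finite family.

In statistics, Kessy et al. (2018) compared whitening transformations at a single covariance matrix, and Nouraie and Muller (2026) studied what decorrelation sacrifices in a single variable selection problem. The transfer learning lower bounds of Li et al. (2022) and Chakraborty and Maity (2026) are driven by differences between the parameters of the tasks. In our setting the parameters are equal, and the entire loss comes from orthogonalization.

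We make four contributions. (1) We construct one distribution on pairs of nearly equal designs under which every orthogonalization rule sends a common coefficient vector to two vectors whose expected correlation is at most $o(1)$. The distance between the designs is asymptotically the smallest possible, including the constant. (2) We determine the optimal worst-case risk of the approximate TLCp estimator. The lower bound allows tunings that depend on the data and on the true coefficients. (3) We show that Gram–Schmidt can miss this optimum by a factor of order $\log^2k$, and that symmetric orthogonalization attains it. (4) We determine the optimal risk when many designs are orthogonalized jointly.

Section 2 fixes the setting. Section 3 analyzes the two classical rules, and Section 4 gives the obstruction for arbitrary rules. Section 5 derives the optimal risk, Section 6 extends it to joint orthogonalization, and Section 7 concludes. All proofs are in Appendix A.

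## 2. Background

### 2.1 Preliminaries

We observe independent responses $y_1\sim\mathcal N(X_1\beta,\sigma^2I_n)$ for the target and $y_2\sim\mathcal N(X_2\beta,\sigma^2I_m)$ for the source. The designs are fixed and have full column rank $k$. Their Gram matrices are $\Sigma_1=X_1^\top X_1/n$ and $\Sigma_2=X_2^\top X_2/m$. We write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$ and define
$$\operatorname{Risk}(\hat w)=\mathbb E\|\hat w-\beta\|_{\Sigma_1}^2 .$$
For an orthogonal target design, this is the MSE used by Chen et al.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C,K_0,r_0$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Let $\mathcal P(k,\kappa)$ be the set of positive definite $k\times k$ matrices with condition number at most $\kappa\le\infty$.

We compare designs in the Thompson metric
$$d(\Sigma,\Sigma')=\min\{\varepsilon:\ e^{-\varepsilon}\Sigma\preceq\Sigma'\preceq e^{\varepsilon}\Sigma\},$$
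which is invariant under a common invertible change of features. The geodesic
$$\Sigma(t)=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^t\,\Sigma^{1/2},\qquad0\le t\le1,\tag{1}$$
satisfies $d(\Sigma(s),\Sigma(t))=|s-t|\,d(\Sigma,\Sigma')$. Operator monotonicity of $x^t$ (Bhatia, 2007) gives $\lambda_{\max}(\Sigma(t))\le\lambda_{\max}(\Sigma)^{1-t}\lambda_{\max}(\Sigma')^t$, and the reverse inequality for $\lambda_{\min}$. In particular, the geodesic stays in $\mathcal P(k,\kappa)$ if its endpoints do.

### 2.2 The Approximate TLCp Estimator

Choose square matrices $W_1,W_2$ with $W_t^\top W_t=\Sigma_t$. These are the inverses of the matrices $Q_t$ of Chen et al. The least squares estimates for the orthogonalized designs $X_tW_t^{-1}$ are
$$Z\sim\mathcal N(W_1\beta,\sigma^2I/n),\qquad H\sim\mathcal N(W_2\beta,\sigma^2I/m).$$
By Proposition 27 of Chen et al., the approximate TLCp estimator is $\hat w=W_1^{-1}\bar w$, where for each $i$
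$$\bar w_i=0\quad\text{or}\quad\bar w_i\text{ lies between }Z_i\text{ and }H_i.\tag{2}$$
The penalty parameters determine the choice in (2). We call *any* measurable way of making this choice a **tuning**, even one that uses the responses, both designs and the true $\beta$.

The **pooled tuning** is the one that Chen et al. prescribe for identical tasks. It gives
$$\bar w_i=P_i\,\mathbf 1\{(n+m)P_i^2>2\sigma^2\},\qquad P=\frac{nZ+mH}{n+m}.$$
With the same parameters, the exact TLCp estimator is the Cp estimator of the stacked data.

### 2.3 Orthogonalization Rules

A **rule** is a Borel map $\Sigma\mapsto W(\Sigma)\in\mathbb R^{k\times k}$ with $W(\Sigma)^\top W(\Sigma)=\Sigma$. The Gram–Schmidt rule takes the upper triangular Cholesky factor. The symmetric rule takes $\Sigma^{1/2}$. Continuity is not assumed, so principal components, pivoting and preliminary rescaling of the columns are all included.

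Our lower bounds also cover procedures that look at the whole design matrix. To see this, restrict them to the designs whose first $k$ rows are a positive multiple of $\Sigma^{1/2}$ and whose other rows vanish.

## 3. Analysis of Gram–Schmidt and Symmetric Orthogonalization

After orthogonalization, the coefficients of the two tasks differ by $(W_1-W_2)\beta$. A tuning can ignore the source in any one coordinate, so a mismatch is harmful only if it is spread over many coordinates. We measure this by
$$\rho(x)=\Big(\sum_{i=1}^k\min\{x_i^2,1/k\}\Big)^{1/2}.$$
The function $\rho$ is even and subadditive, and $\rho(x)\le\|x\|$.

**Proposition 1.** *Fix $\Sigma_1,\Sigma_2$ and their factors $W_1,W_2$.*

*(i) With the pooled tuning, the approximate estimator satisfies*
$$\operatorname{Risk}\le\frac{6k\sigma^2}{n+m}+2\|(W_1-W_2)\beta\|^2 .$$
*The exact estimator satisfies $\operatorname{Risk}\le6e^{d(\Sigma_1,\Sigma_2)}k\sigma^2/(n+m)$.*

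*(ii) Let $\|\beta_0\|_{\Sigma_1}\le3$, let $\zeta$ be uniform on the unit ball, and put $\beta=\frac14\sqrt{k\sigma^2/n}\,(\beta_0+\Sigma_1^{-1/2}\zeta)$. Then $\|\beta\|_{\Sigma_1}^2\le k\sigma^2/n$, and for every tuning the approximate estimator satisfies*
$$\mathbb E_\zeta\operatorname{Risk}\ge c\,\frac{k\sigma^2}{n+m}+c\,\frac{k\sigma^2}{n}\,\rho\big((W_1-W_2)\beta_0\big)^2 .$$

**Proof.** See Appendix A.1. ∎

We next bound the mismatch for the two classical rules.

**Proposition 2.** *Put $K=k$ for the Gram–Schmidt rule and $K=\min\{k,\log\kappa\}$ for the symmetric rule, and let $L=\pi^{-1}\log(K+2)+C$. If $\Sigma,\Sigma'\in\mathcal P(k,\kappa)$, $d(\Sigma,\Sigma')\le\varepsilon$ and $\beta\ne0$, then*
$$\angle\big(W(\Sigma)\beta,W(\Sigma')\beta\big)\le L\varepsilon,\qquad\|W(\Sigma)\beta-W(\Sigma')\beta\|\le L\varepsilon e^{\varepsilon/2}\|\beta\|_\Sigma .$$

**Proof.** See Appendix A.2. ∎

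The dependence on $k$ in Proposition 2 is the classical one discussed in the introduction, and the dependence on $\kappa$ follows by the same method. The main question is whether some other rule has a bounded $L$.

## 4. A Lower Bound for All Orthogonalization Rules

For an invertible matrix $g$, put $|g|=\log\max\{\|g\|,\|g^{-1}\|\}$. Then $|gg'|\le|g|+|g'|$, and
$$d\big(b^\top b,(gb)^\top(gb)\big)=2|g|\quad\text{for every invertible }b.\tag{3}$$
We call a matrix *unipotent* if it is upper triangular with unit diagonal. Throughout this section, $r\ge r_0$ is even, $\eta=1/\log r$ and $0<\theta\le\pi/2$.

### 4.1 A Triangular Matrix That Acts as a Rotation

We start from a version of the standard example for triangular truncation.

**Lemma 3.** *Let $w=r^{-1/2}(\mathrm i^h)_{h=1}^r\in\mathbb C^r$. There is a real unipotent $r\times r$ matrix $g$ with $2|g|\le\pi\theta\eta$ and $\|gw-e^{\mathrm i\theta}w\|\le C\eta$.*

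**Proof.** See Appendix A.3. ∎

The Gram matrices $I$ and $g^\top g$ are therefore close, while their Cholesky factors $I$ and $g$ are far apart. Another rule could correct this one pair by a rotation. To rule out such corrections, we embed $g$ in a larger group in which they cannot be made consistently.

### 4.2 A Rotation That No Unitary Representation Can Follow

Put $M=\lceil\eta^{-12}\rceil$ and $p=2Mr$. Define isometries $J_0,\dots,J_M:\mathbb R^r\to\mathbb R^p$ with mutually orthogonal ranges by
$$J_je_h=e_{2M(h-1)+j}\quad(1\le j\le M),\qquad J_0e_h=M^{-1/2}\sum_{i=M+1}^{2M}e_{2M(h-1)+i}.$$
For $x\in\mathbb R^M$, define the diagonal matrix $D(x)=\exp(\sum_{j=1}^Mx_jJ_jJ_j^\top)$. Let $G$ be the group of all matrices $D(x)u$ with $u$ unipotent, and let $v=J_0w$.

**Lemma 4.** *There is a random element $\gamma\in G$, taking finitely many values, with the following properties.*

*(i) Every value satisfies $2|\gamma|\le\pi\theta\eta+4\eta^2$ and $\|\gamma v-e^{\mathrm i\theta}v\|\le C\eta$.*

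*(ii) For every unitary representation $\Pi$ of $G$, there is a self-adjoint operator $B$ with $0\preceq B\preceq I$ and $\|\mathbb E\,\Pi(\gamma)-B\|\le72\eta$.*

**Proof.** See Appendix A.4. ∎

As a matrix, $\gamma$ is almost orthogonal and turns $v$ through the angle $\theta$. In every unitary representation, however, its average is close to a positive semidefinite operator. The proof adapts two classical devices: Whitehead's lemma (see Milnor, 1971) and the conjugation argument of Mautner (1957).

### 4.3 The Least Favorable Designs

We now average over a set that is almost invariant under $\gamma$, in the sense of Følner (1955). This turns an arbitrary rule into a vector in a unitary representation, where Lemma 4 applies. Put
$$K_r=r\log^{26}r,\qquad\varepsilon_r(\theta)=\pi\theta\eta+4\eta^2 .$$
Note that $p\le K_r$. For $k\ge K_r$ and $q=\lfloor k/p\rfloor$, let
$$\mathcal S=\{(T\otimes I_q)\oplus I_{k-pq}:\ e^{-K_r}I_p\preceq T\preceq I_p\}.$$
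This set is contained in $\mathcal P(k,e^{K_r})$ and contains the geodesics (1) between its points.

**Theorem 5.** *Let $k\ge K_r$. There is a random triple $(\Sigma,\Sigma',\beta_0)$ with $\Sigma,\Sigma'\in\mathcal S$, $d(\Sigma,\Sigma')\le\varepsilon_r(\theta)$ and $\|\beta_0\|_\Sigma=1$ such that every rule $W$ satisfies*
$$\mathbb E\cos\angle\big(W(\Sigma)\beta_0,W(\Sigma')\beta_0\big)\le\cos\theta+C\eta.\tag{4}$$
*When $\theta=\pi/2$, every rule also satisfies*
$$\mathbb E\,\rho\big(W(\Sigma)\beta_0-W(\Sigma')\beta_0\big)\ge10^{-3}.\tag{5}$$

**Proof.** See Appendix A.5. ∎

The law of the triple does not depend on the rule, so randomized rules obey the same bounds. Inequality (5) says that a rule cannot confine the mismatch to a few coordinates.

Let $\omega_W(\varepsilon)$ be the supremum of $\angle(W(\Sigma)\beta,W(\Sigma')\beta)$ over $\beta\neq0$ and $\Sigma,\Sigma'\in\mathcal P(k,\kappa)$ with $d(\Sigma,\Sigma')\le\varepsilon$.

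**Corollary 6.** *Let $K=\min\{k,\log\kappa\}\ge K_0$ and $0<\varepsilon\le\pi^2/(2\log K)$. Then*
$$\frac{\varepsilon}{\pi}(\log K-C\log\log K)\le\inf_W\omega_W(\varepsilon)\le\frac\varepsilon\pi(\log K+C).$$

**Proof.** See Appendix A.6. ∎

Hence $\pi^2/(2\log K)$ is asymptotically the distance at which every rule makes some pair of identical tasks look unrelated.

## 5. Optimal Risk of the Approximate TLCp Estimator

A **scheme** consists of a target rule $W_1(\cdot)$ and a source rule $W_2(\cdot)$. The two rules may differ. They may also depend, in a jointly measurable way, on a common random seed that is independent of the responses. The risk includes the average over the seed.

The worst-case risk of a scheme and a tuning is the supremum of the risk over
$$\Sigma_1,\Sigma_2\in\mathcal P(k,\kappa),\qquad d(\Sigma_1,\Sigma_2)\le\varepsilon,\qquad\|\beta\|_{\Sigma_1}^2\le k\sigma^2/n.\tag{6}$$
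The last condition puts the orthogonalized coefficients on the scale $\sigma/\sqrt n$. This is the scale of the "critical features" that TLCp was designed to recover. Let $\mathcal R$ be the infimum of the worst-case risk over all schemes and tunings, and define
$$\Psi(K)=\frac{k\sigma^2}{n+m}+\frac{k\sigma^2}{n}\min\{1,\varepsilon^2\log^2K\}.$$

**Theorem 7.** *Let $n,m\ge k$, $0<\varepsilon\le1$ and $K=\min\{k,\log\kappa\}\ge K_0$. Then $\mathcal R\asymp\Psi(K)$. The symmetric rule with the pooled tuning attains this order.*

**Proof.** See Appendix A.7. ∎

For example, take $\varepsilon=1/\log K$ and let $K\to\infty$ and $m/n\to\infty$. The tasks are identical, the designs agree asymptotically, and the exact TLCp estimator has risk $o(k\sigma^2/n)$. Every version of the approximate estimator still has worst-case risk at least $ck\sigma^2/n$, the order of least squares on the target alone.

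For Gram–Schmidt, the same failure occurs on well-conditioned designs.

**Corollary 8.** *Let $n,m\ge k\ge K_0$, $\kappa\ge2$ and $0<\varepsilon\le1$. If both tasks use the Gram–Schmidt rule, the infimum over tunings of the worst-case risk has order $\Psi(k)$.*

**Proof.** See Appendix A.8. ∎

When $\kappa=2$, $\varepsilon=1/\log k$ and $m\ge n\log^2k$, Corollary 8 and Propositions 1 and 2 show that the symmetric rule improves on Gram–Schmidt by a factor of at least $c\log^2k$.

## 6. Extension to Joint Orthogonalization

For a single pair of designs, the logarithm can be avoided by adapting one factor to the other. The choice
$$W_2=(W_1^{-\top}\Sigma_2W_1^{-1})^{1/2}\,W_1\tag{7}$$
gives $\|(W_2-W_1)\beta\|\le(e^{d(\Sigma_1,\Sigma_2)/2}-1)\|\beta\|_{\Sigma_1}$. Applications often involve many tasks, such as the 139 schools studied by Chen et al. We therefore ask whether every design can be orthogonalized once, in a way that suits all nearby pairs.

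A **library** is a list of $\ell$ target and $\ell$ source Gram matrices in $\mathcal P(k,\kappa)$. A **joint scheme** sees the whole library and chooses all $2\ell$ factors, possibly at random. Its worst-case risk is taken over the target–source pairs of the library and the vectors $\beta$ that satisfy (6). Let $\mathcal R_\ell$ be the supremum over libraries of the infimum of this risk over joint schemes and tunings.

**Theorem 9.** *Let $n,m\ge k$, $K=\min\{k,\log\kappa,\log\ell\}\ge K_0$ and $1/K\le\varepsilon\le1$. Then $\mathcal R_\ell\asymp\Psi(K)$.*

**Proof.** See Appendix A.9. ∎

The upper bound uses the exponential-shift clustering of Miller et al. (2013). Since $\mathcal R_\ell$ is nondecreasing in $\varepsilon$, the theorem yields a criterion for all $\varepsilon\le1$. If $K\ge K_0$ and $m/n\to\infty$, then $\mathcal R_\ell=o(k\sigma^2/n)$ if and only if
$$\varepsilon\log\min\{k,\log\kappa,\log\ell\}\to0 .$$

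## 7. Conclusions

The approximate TLCp method can be improved by replacing Gram–Schmidt with symmetric orthogonalization. This reduces the worst-case amplification of design differences from order $\log k$ to order $\log\min\{k,\log\kappa\}$. No further change of rule or tuning improves the order of the risk, and joint orthogonalization only adds $\log\ell$ to the minimum.

These results concern the worst case over designs, and the constant $K_0$ in our proof is very large. The risk bounds do not cover the additional cutoff step in Algorithm 2 of Chen et al. We also leave open the exact order of $\mathcal R_\ell$ for $\varepsilon<1/K$, and whether a deterministic joint scheme attains the order in Theorem 9.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Write $a=W_1\beta$ and $a'=W_2\beta$. The loss of the approximate estimator is $\|\bar w-a\|^2$.

(i) We have $\|\bar w-P\|^2\le2k\sigma^2/(n+m)$ and $\mathbb E\|P-a\|^2\le k\sigma^2/(n+m)+\|a-a'\|^2$. The first bound follows.

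For the exact estimator, let $X$ be the stacked design and $\hat\beta$ its least squares estimate. Comparing the Cp values of $\hat w$ and $\hat\beta$ gives $\|X(\hat w-\hat\beta)\|^2\le2k\sigma^2$. Hence $\mathbb E\|X(\hat w-\beta)\|^2\le6k\sigma^2$. It remains to use $X^\top X\succeq(n+m)e^{-d(\Sigma_1,\Sigma_2)}\Sigma_1$.

(ii) The norm bound is the triangle inequality. Fix $\beta$ and $i$, and suppose that $a_i'\ge a_i$; the other case is symmetric. With probability $\Phi(-1)^2>1/40$, where $\Phi$ is the standard normal distribution function, both $Z_i\ge a_i+\sigma/\sqrt n$ and $H_i\ge a_i'+\sigma/\sqrt m$. By (2),
$$\mathbb E(\bar w_i-a_i)^2\ge\frac1{40}\min\Big\{a_i^2,\ \frac{\sigma^2}n,\ (a_i-a_i')^2+\frac{\sigma^2}m\Big\}.$$

Now average over $\zeta$. The matrix $W_1\Sigma_1^{-1/2}$ is orthogonal, and a coordinate of a uniform point in the unit ball has density at most $\sqrt k$. Hence $|a_i|\ge\sigma/(32\sqrt n)$ with probability at least $3/4$. Put $\Delta=(W_1-W_2)\beta_0$. By the symmetry of $\zeta$, we have $|a_i-a_i'|\ge\frac14\sqrt{k\sigma^2/n}\,|\Delta_i|$ with probability at least $1/2$. Both events hold with probability at least $1/4$, so
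$$\mathbb E_\zeta\operatorname{Risk}\ge\frac1{160}\sum_{i=1}^k\min\Big\{\frac{\sigma^2}{1024n},\ \frac{k\sigma^2}{16n}\Delta_i^2+\frac{\sigma^2}{m}\Big\}.$$
Finally, use $\min\{x,y+z\}\ge\frac12\min\{x,y\}+\frac12\min\{x,z\}$. ∎

### A.2 Proof of Proposition 2

Call the norm of the map $E\mapsto(m_{ij}E_{ij})$, with respect to the operator norm, the *multiplier norm* of $(m_{ij})$. For real numbers $x_i$, the matrix $(e^{\mathrm i(x_i-x_j)})$ has multiplier norm one. Hence $(\sin(x_i-x_j))$ has multiplier norm at most one.

For an integer $N\ge1$, the function
$$f_N(\phi)=2\sum_{h=1}^{N-1}\sin h\phi+\sin N\phi=(1-\cos N\phi)\cot(\phi/2)$$
is nonnegative on $(0,\pi)$. For integers $|t|<N$, we have $\operatorname{sgn}t=\pi^{-1}\int_0^\pi f_N(\phi)\sin t\phi\,d\phi$. Thus, if $t_1,\dots,t_k$ lie among $N$ consecutive integers, the multiplier norm of $(\operatorname{sgn}(t_i-t_j))$ is at most
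$$\frac1\pi\int_0^\pi f_N\le\frac4\pi\sum_{h\le N,\ h\text{ odd}}\frac1h\le\frac2\pi\log N+\frac4\pi.\tag{8}$$

Along the geodesic (1), write $W=W(\Sigma(t))$ and $E=W^{-\top}\dot\Sigma W^{-1}$. Then $\|E\|=d(\Sigma,\Sigma')\le\varepsilon$. We claim that $\|\dot WW^{-1}\|\le L\varepsilon$.

For Gram–Schmidt, $Y=\dot WW^{-1}$ is upper triangular and $Y+Y^\top=E$. Thus $Y_{ij}=\frac12(1+\operatorname{sgn}(j-i))E_{ij}$, and (8) applies with $N=k$.

For the symmetric rule, fix $t$ and use an orthonormal basis in which $W=\operatorname{diag}(s_i)$. Differentiating $W^2=\Sigma(t)$ gives
$$(\dot WW^{-1})_{ij}=\tfrac12(1+m_{ij})E_{ij},\qquad m_{ij}=\frac{s_i-s_j}{s_i+s_j}=\tanh\frac{x_i-x_j}4,\qquad x_i=\log s_i^2 .$$
If $T_i$ are independent exponential variables with rates $s_i$, then $m_{ij}=\mathbb E\operatorname{sgn}(T_j-T_i)$. Applying (8) to their ranks bounds the multiplier norm of $(m_{ij})$ by $\frac2\pi\log k+C$.

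For the bound in terms of $\kappa$, let $\psi(x)=\max\{-1,\min\{1,x\}\}$ and let $U$ be uniform on $[0,1]$. Then
$$\psi(x_i-x_j)=\mathbb E\operatorname{sgn}(\lfloor x_i+U\rfloor-\lfloor x_j+U\rfloor),$$
and (8) applies with $N\le\log\kappa+2$. The function $\tanh(x/4)-\psi(x)$ lies in the Sobolev space $H^1(\mathbb R)$, so its Fourier transform is integrable. By Fourier inversion, it contributes at most $C$ to the multiplier norm. This proves the claim.

The curve $a(t)=W(\Sigma(t))\beta$ therefore satisfies $\|\dot a\|\le L\varepsilon\|a\|$ and $\|a\|\le e^{\varepsilon/2}\|\beta\|_\Sigma$. Its angular speed is at most $\|\dot a\|/\|a\|$. Integration gives both bounds. ∎

### A.3 Proof of Lemma 3

Let $S$ be the nilpotent shift given by $(Sx)_h=x_{h+1}$, and put
$$Y=\frac2\pi\sum_{j\ge1,\ j\text{ odd}}\frac{(-1)^{(j-1)/2}}{j}S^j,\qquad t=\pi\theta\eta,\qquad g=e^{tY}.$$
The matrix $Y+Y^\top$ is a Toeplitz matrix with symbol $\operatorname{sgn}(\cos\phi)$, so its norm is at most one. Hence $|\frac{d}{ds}\log\|e^{sY}x\||\le\frac12$ for $x\ne0$, which gives $|e^{sY}|\le|s|/2$. In particular, $2|g|\le t$.

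Since $\mathrm i^j=\mathrm i(-1)^{(j-1)/2}$ for odd $j$,
$$(Yw)_h=\frac{2\mathrm i}\pi\,w_h\sum_{j\le r-h,\ j\text{ odd}}\frac1j=\mathrm i\,w_h\Big(\frac{\log(r-h+1)}\pi+O(1)\Big).$$
Put $\lambda=\pi^{-1}\log r$, so that $t\lambda=\theta$. Because $r^{-1}\sum_{j\le r}\log^2(r/j)\le2$, we have $\|(Y-\mathrm i\lambda)w\|\le C$. Therefore
$$\|gw-e^{\mathrm i\theta}w\|=\Big\|\int_0^te^{\mathrm i\lambda(t-s)}e^{sY}(Y-\mathrm i\lambda)w\,ds\Big\|\le Cte^{t/2}\le C'\eta.\qquad∎$$

### A.4 Proof of Lemma 4

*Step 1: copies of $g$ in $G$.* For $1\le j\le M$, define
$$\begin{aligned}E_{j,1}&=I-J_jg^{-1}J_0^\top,&E_{j,2}&=I+J_0(g-I)J_j^\top,\\ E_{j,3}&=I+J_jJ_0^\top,&E_{j,4}&=I+J_0(g^{-1}-I)J_j^\top .\end{aligned}$$
The support of $J_je_h$ precedes that of $J_0e_{h'}$ when $h\le h'$, and the support of $J_0e_h$ precedes that of $J_je_{h'}$ when $h<h'$. Since $g^{\pm1}-I$ is strictly upper triangular, all four matrices are unipotent.

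Let $g_j=E_{j,1}E_{j,2}E_{j,3}E_{j,4}$. On the sum of the ranges of $J_0$ and $J_j$, this product is
$$\begin{pmatrix}I&0\\-g^{-1}&I\end{pmatrix}\begin{pmatrix}I&g-I\\0&I\end{pmatrix}\begin{pmatrix}I&0\\I&I\end{pmatrix}\begin{pmatrix}I&g^{-1}-I\\0&I\end{pmatrix}=\begin{pmatrix}g&0\\0&g^{-1}\end{pmatrix}.$$
It is the identity on the orthogonal complement. Thus $|g_j|=|g|$ and $g_jv=J_0gw$.

*Step 2: definition of $\gamma$.* Put
$$\tau=\eta^4,\qquad N=\lceil\eta^{-5}\rceil,\qquad\nu=\lceil\eta^{-2}\rceil,\qquad D_j=\exp(\tau J_jJ_j^\top).$$
Each $E_{j,t}$ is conjugate, by $D_j^{2N}$ or by its inverse, to
$$E'_{j,t}=I+e^{-2N\tau}(E_{j,t}-I).$$
We have $(E_{j,t}-I)^2=0$ and $e^{-2N\tau}\le r^{-2}$. Hence $\|(E'_{j,t})^{\pm1}-I\|\le3r^{-2}\le\tau$ for $r\ge r_0$.

Let $\gamma_1,\dots,\gamma_\nu$ be independent, each drawn as follows:

- with probability $1/2$, take $I$;
- with probability $1/4$, take $\prod_jD_j^{\zeta_j}$ with independent uniform signs $\zeta_j$;
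- with probability $1/4$, take $(E'_{j,t})^{\pm1}$ with $j$, $t$ and the sign uniform.

Put $\gamma=g_j\gamma_1\cdots\gamma_\nu$, where $j$ is an independent uniform index. Each factor satisfies $|\gamma_i|\le\tau$ and $\|\gamma_i-I\|\le e^\tau-1$. Hence $|\gamma_1\cdots\gamma_\nu|\le\nu\tau\le2\eta^2$ and $\|\gamma_1\cdots\gamma_\nu-I\|\le e^{2\eta^2}-1$. Together with Lemma 3, this proves (i).

*Step 3: smoothing.* Let $A=\mathbb E\,\Pi(\gamma_1)$. The law of $\gamma_1$ is invariant under inversion and has mass at least $1/2$ at $I$, so $A$ is self-adjoint and $0\preceq A\preceq I$. Set $B=A^\nu$. Then $\mathbb E\,\Pi(\gamma)=\mathbb E_j\Pi(g_j)B$.

Fix a unit vector $\xi_0$, and put $\xi=B\xi_0$ and $\varphi(f)=\|\Pi(f)\xi-\xi\|$ for $f\in G$. It suffices to prove that $\mathbb E_j\varphi(g_j)\le72\eta$. The function $\varphi$ is subadditive and invariant under inversion. Moreover,
$$\mathbb E\varphi(\gamma_1)^2=2\langle(I-A)A^{2\nu}\xi_0,\xi_0\rangle\le\frac2{2\nu+1}\le\eta^2 .$$
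Conditioning on the type of $\gamma_1$ gives
$$\mathbb E_\zeta\,\varphi\Big(\prod_jD_j^{\zeta_j}\Big)\le2\eta,\qquad\mathbb E_j\sum_{t=1}^4\varphi(E'_{j,t})\le8\eta.\tag{9}$$

*Step 4: most large dilations nearly fix $\xi$.* The operators $C_j=\frac12(\Pi(D_j)+\Pi(D_j)^{-1})$ are commuting self-adjoint contractions. Put $\xi'=C_1\cdots C_M\xi$. This vector equals $\mathbb E_\zeta\Pi(\prod_jD_j^{\zeta_j})\xi$, so $\|\xi'-\xi\|\le2\eta$ by (9).

For numbers $c_j\in[-1,1]$, telescoping gives
$$\sum_j(1-c_j^2)\prod_ic_i^2\le\sum_j(1-c_j^2)\prod_{i<j}c_i^2\le1.$$
By the spectral theorem,
$$\sum_j\|\Pi(D_j^2)\xi'-\xi'\|^2=4\sum_j\langle(I-C_j^2)\xi',\xi'\rangle\le4 .$$
Consequently,
$$\mathbb E_j\varphi(D_j^{2N})\le2\|\xi-\xi'\|+N\,\mathbb E_j\|\Pi(D_j^2)\xi'-\xi'\|\le4\eta+\frac{2N}{\sqrt M}\le8\eta.\tag{10}$$

The conjugacies of Step 2 give $\varphi(g_j)\le\sum_t\varphi(E'_{j,t})+8\varphi(D_j^{2N})$. By (9) and (10), its average is at most $72\eta$. ∎

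### A.5 Proof of Theorem 5

*Step 1: an almost invariant set.* Put $\Lambda=M/\eta$ and $D_*=\operatorname{diag}(e^{-4\Lambda i})_{i=1}^p$. Let $\Omega$ be the set of matrices
$$b=s\,D(x)D_*\,u,$$
where $s$ is a diagonal sign matrix, $x\in\mathbb R^M$ and $u$ is unipotent. This representation is unique. Equip $\Omega$ with counting measure in $s$ and Lebesgue measure in $x$ and in $(u_{ij})_{i<j}$.

Left multiplication by $D(y)u'\in G$ acts as
$$(s,x,u)\mapsto(s,\ x+y,\ u''u),\qquad u''=\tilde D^{-1}u'\tilde D,\qquad\tilde D=sD(x)D_* .$$
For fixed $(s,x)$, the map $u\mapsto u''u$ is affine with Jacobian one. Hence the action preserves the measure.

Let $F\subset\Omega$ be the set where all $|x_j|\le\Lambda$ and all $|u_{ij}|\le1/(2p)$ for $i<j$. Let $b$ be uniform on $F$. On $F$ we have $\|u-I\|\le1/2$, so the eigenvalues of $b^\top b$ lie in $[e^{-10\Lambda p},1]$. For $r\ge r_0$, we have $10\Lambda p=20M^2r\log r\le K_r$.

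Fix a value $\gamma=D(y)u'$ from Lemma 4. The diagonal entries of $\gamma$ are its eigenvalues, so $\|y\|_\infty\le|\gamma|\le1$ and $\|u'\|\le e^{2|\gamma|}\le2$. For $i<j$, we have $|\tilde D_{jj}/\tilde D_{ii}|\le e^{-2\Lambda}$ on $F$. Thus the entries of $u''-I$ are at most $2e^{-2\Lambda}$ in absolute value, and those of $u''u-u$ are at most $3e^{-2\Lambda}$. A union bound over the coordinates gives
$$\Pr(\gamma b\notin F)\le\frac M{2\Lambda}+3p^3e^{-2\Lambda}\le\eta.\tag{11}$$

*Step 2: the triple.* Write $\Sigma_b=(b^\top b\otimes I_q)\oplus I_{k-pq}$. Let $z$ be uniform on $\{\pm q^{-1/2}\}^q$. Let $v'$ be uniform on $\{\sqrt2\operatorname{Re}v,\sqrt2\operatorname{Im}v\}$; both are unit vectors because $r$ is even. Take $b,\gamma,z,v'$ independent, and set
$$\Sigma=\Sigma_b,\qquad\beta_0=(b^{-1}v'\otimes z)\oplus0,\qquad\Sigma'=\begin{cases}\Sigma_{\gamma b}&\text{if }\gamma b\in F,\\ \Sigma_b&\text{otherwise.}\end{cases}$$
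Then $\Sigma,\Sigma'\in\mathcal S$ and $\|\beta_0\|_\Sigma=1$. By (3) and Lemma 4(i), $d(\Sigma,\Sigma')\le\varepsilon_r(\theta)$.

*Step 3: proof of (4).* Fix a rule $W$. For $b\in F$, define a linear isometry $U(b):\mathbb R^{pq}\to\mathbb R^k$ by
$$U(b)f=W(\Sigma_b)\big((b^{-1}\otimes I_q)f\oplus0\big).$$
Put $a=W(\Sigma)\beta_0$ and $a'=W(\Sigma')\beta_0$. Then $a=U(b)(v'\otimes z)$. On the event $\gamma b\in F$, we also have $a'=U(\gamma b)(\gamma v'\otimes z)$.

Consider the space of square-integrable functions $\xi(b,z)$ with values in $\mathbb C^k$, where $b$ ranges over $\Omega$ and $z$ has its uniform law. By Step 1, $(\Pi(\gamma)\xi)(b,z)=\xi(\gamma^{-1}b,z)$ defines a unitary representation of $G$. For $f\in\mathbb C^p$, put
$$\xi_f(b,z)=\operatorname{vol}(F)^{-1/2}\,\mathbf 1_F(b)\,U(b)(f\otimes z).$$
The map $f\mapsto\xi_f$ is a linear isometry. Since $U$ and $\gamma$ are real,
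$$\mathbb E\big[\mathbf 1\{\gamma b\in F\}\langle a,a'\rangle\big]=\mathbb E\langle\Pi(\gamma)\xi_{v'},\xi_{\gamma v'}\rangle=\mathbb E\operatorname{Re}\langle\Pi(\gamma)\xi_v,\xi_{\gamma v}\rangle .$$
By Lemma 4(i), we may replace $\xi_{\gamma v}$ by $e^{\mathrm i\theta}\xi_v$ with error at most $C\eta$. By Lemma 4(ii), we may then replace $\mathbb E\,\Pi(\gamma)$ by $B$ with error at most $72\eta$. On the event $\gamma b\notin F$, we have $\langle a,a'\rangle=1$. Using (11) and $\cos\theta\ge0$, we obtain
$$\mathbb E\langle a,a'\rangle\le\langle B\xi_v,\xi_v\rangle\cos\theta+C\eta\le\cos\theta+C\eta.\tag{12}$$
As $\|a\|=1$ and $\|a'\|=1+O(\eta)$, this proves (4).

*Step 4: the vector $a$ is spread out.* Write $b=sb_+$, where $b_+$ has positive diagonal. The signs in $s$ are uniform and independent of $b_+$. Since $\Sigma_b=\Sigma_{b_+}$, we have $a=U(b_+)(sv'\otimes z)$.

Conditionally on $b_+$ and $v'$, each coordinate $a_i$ is a bilinear form in two independent vectors of uniform signs. The rows of $U(b_+)$ have norm at most one, so the squared coefficients of this form sum to at most
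$$\frac{\|v'\|_\infty^2}{q}=\frac4{pq}\le\frac8k .$$
For independent signs, $\mathbb E(\sum_jc_js_j)^4\le3(\sum_jc_j^2)^2$. Applying this to each sign vector in turn, with Minkowski's inequality in between, gives $\mathbb Ea_i^4\le9(8/k)^2$. Hence
$$k\,\mathbb E\|a\|_4^4\le576<5^4.\tag{13}$$

*Step 5: proof of (5).* Let $\theta=\pi/2$ and $\Delta=a-a'$. For $r\ge r_0$, we have $\|\Delta\|\le3$, and (12) gives $\mathbb E\langle a,\Delta\rangle\ge1/2$. The set $\mathcal I=\{i:|\Delta_i|>k^{-1/2}\}$ has at most $k\rho(\Delta)^2$ elements. Splitting the inner product along $\mathcal I$ and using Hölder's inequality,
$$\langle a,\Delta\rangle\le\rho(\Delta)+3|\mathcal I|^{1/4}\|a\|_4\le\rho(\Delta)+3\rho(\Delta)^{1/2}k^{1/4}\|a\|_4 .$$
By the Cauchy–Schwarz inequality and (13),
$$\tfrac12\le\mathbb E\rho(\Delta)+15\,(\mathbb E\rho(\Delta))^{1/2}.$$
This forces $\mathbb E\rho(\Delta)\ge10^{-3}$. ∎

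### A.6 Proof of Corollary 6

The upper bound follows from Proposition 2. For the lower bound, let $r$ be the largest even integer with $K_r\le K$. Then $\mathcal S\subset\mathcal P(k,\kappa)$ and $\log r\ge\log K-C\log\log K$. For $\theta\in[\pi/8,\pi/2]$, inequality (4) gives
$$\omega_W(\varepsilon_r(\theta))\ge\theta-C\eta\ge\frac{\varepsilon_r(\theta)}\pi(\log r-C').$$

Put $\varepsilon_*=\varepsilon_r(\pi/2)$. By assumption $\varepsilon\le\varepsilon_*$, so $j=\lfloor\varepsilon_*/\varepsilon\rfloor$ satisfies $j\varepsilon\in[\varepsilon_*/2,\varepsilon_*]$. Thus $j\varepsilon=\varepsilon_r(\theta)$ for some $\theta\in[\pi/8,\pi/2]$. Dividing the geodesic (1) into $j$ equal pieces and using the triangle inequality for angles gives $\omega_W(j\varepsilon)\le j\,\omega_W(\varepsilon)$. The lower bound follows. ∎

### A.7 Proof of Theorem 7

For the symmetric rule, Proposition 2 and the inequality $1+e^{1/2}<3$ give
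$$\|(W_1-W_2)\beta\|\le\min\{3,C\varepsilon\log K\}\,\|\beta\|_{\Sigma_1}.$$
Proposition 1(i) now yields the upper bound. For the lower bound, we first record a step that is also used in the next two proofs.

**Lemma 10.** *Let $\Gamma_0,\dots,\Gamma_J$ and $\beta_0$ be random and independent of the seed of a scheme. Suppose that each $\Gamma_i$ is available both as a target and as a source, that $d(\Gamma_{i-1},\Gamma_i)\le\varepsilon$ and $\|\beta_0\|_{\Gamma_i}\le3$, and that*
$$\mathbb E\,\rho\big(W_1(\Gamma_0)\beta_0-W_1(\Gamma_J)\beta_0\big)\ge10^{-4}.$$
*Then, for every tuning, the worst-case risk is at least $c\,k\sigma^2/(n+m)+c\,k\sigma^2/(nJ^2)$.*

**Proof.** The sequence
$$W_1(\Gamma_0),\ W_2(\Gamma_1),\ W_1(\Gamma_1),\ \dots,\ W_2(\Gamma_J),\ W_1(\Gamma_J)$$
has $2J$ links. Each link joins a target and a source at distance at most $\varepsilon$. Let $(\Sigma_1,\Sigma_2)$ be the pair of a uniformly chosen link. Subadditivity of $\rho$ and Jensen's inequality give
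$$\mathbb E\,\rho\big(W_1(\Sigma_1)\beta_0-W_2(\Sigma_2)\beta_0\big)^2\ge\Big(\frac{10^{-4}}{2J}\Big)^2 .$$
Define $\beta$ as in Proposition 1(ii). The triple $(\Sigma_1,\Sigma_2,\beta)$ satisfies (6) and is independent of the seed, so the worst-case risk is at least its average risk. Apply Proposition 1(ii) conditionally on the seed, the pair and $\beta_0$. ∎

Let $r$ be the largest even integer with $K_r\le K$, and take the triple of Theorem 5 with $\theta=\pi/2$. Put $\varepsilon_*=\varepsilon_r(\pi/2)\le C/\log K$ and $J=\lceil\varepsilon_*/\varepsilon\rceil$. Let $\Gamma_i=\Sigma(i/J)$ lie on the geodesic from $\Sigma$ to $\Sigma'$. Then $\|\beta_0\|_{\Gamma_i}\le e^{\varepsilon_*/2}\le3$. Inequality (5) holds for each value of the seed, so Lemma 10 applies. Since $1/J\ge c\min\{1,\varepsilon\log K\}$, the lower bound follows. ∎

### A.8 Proof of Corollary 8

The upper bound follows from Propositions 1(i) and 2, as in Appendix A.7.

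For the lower bound, take $g$ from Lemma 3 with $r=2\lfloor k/2\rfloor$ and $\theta=\pi/2$. Put
$$\Sigma=I_k,\qquad\Sigma'=g^\top g\oplus I_{k-r},\qquad\beta_0=\sqrt2\operatorname{Re}w\oplus0 .$$
Then $d(\Sigma,\Sigma')\le\varepsilon_*:=\pi^2/(2\log r)$, so both matrices lie in $\mathcal P(k,2)$ for $k\ge K_0$. Their Gram–Schmidt factors are $I$ and $g\oplus I$.

Thus $a=W(\Sigma)\beta_0=\beta_0$, while $a'=W(\Sigma')\beta_0$ is within $C/\log r$ of $-\sqrt2\operatorname{Im}w\oplus0$, which is perpendicular to $a$. Also $k\|a\|_4^4=2k/r\le4$. The argument of Step 5 in Appendix A.5 gives $\rho(a-a')\ge10^{-3}$. Apply Lemma 10 along the geodesic with $J=\lceil\varepsilon_*/\varepsilon\rceil$. ∎

### A.9 Proof of Theorem 9

*Upper bound.* If $K=\min\{k,\log\kappa\}$, use the symmetric rule. Otherwise $K=\log\ell$, and we proceed as follows.

Give each of the $2\ell$ members $\Gamma$ of the library an independent exponential variable $T_\Gamma$ with rate $\varepsilon$, and let $T_*$ be their maximum. Assign each member $\Sigma$ to the center $\Gamma$ that maximizes $T_\Gamma-d(\Sigma,\Gamma)$, and use the factor
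$$W=(\Gamma^{-1/2}\Sigma\,\Gamma^{-1/2})^{1/2}\,\Gamma^{1/2}.$$
Since $\Sigma$ is itself a candidate center, $d(\Sigma,\Gamma)\le T_*$.

Fix a pair with $d(\Sigma_1,\Sigma_2)\le\varepsilon$. The two members have the same center if the winner at $\Sigma_1$ wins by more than $2\varepsilon$. For every real $t$,
$$\Pr(T_\Gamma>t+2\varepsilon)\ge e^{-2\varepsilon^2}\Pr(T_\Gamma>t).$$
Conditioning on the other variables and summing over $\Gamma$ shows that such a margin occurs with probability at least $e^{-2\varepsilon^2}$. So the centers differ with probability at most $2\varepsilon^2$. In that case we use $\|(W_1-W_2)\beta\|\le3\|\beta\|_{\Sigma_1}$.

If both members have the center $\Gamma$, the matrices $\Gamma^{-1/2}\Sigma_t\Gamma^{-1/2}$ are within distance $\varepsilon$ of each other and have condition number at most $e^{2T_*}$. Proposition 2, applied to the vector $\Gamma^{1/2}\beta$, gives
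$$\|(W_1-W_2)\beta\|\le C\varepsilon\log(e+2T_*)\,\|\beta\|_{\Sigma_1}.$$
We have $\mathbb ET_*\le(1+\log2\ell)/\varepsilon\le CK^2$, and $\log^2x$ is concave on $[e,\infty)$. Combining the two cases,
$$\mathbb E\|(W_1-W_2)\beta\|^2\le C\min\{1,\varepsilon^2\log^2K\}\,\|\beta\|^2_{\Sigma_1}.$$
Proposition 1(i) completes the upper bound.

*Lower bound.* Let $r$ be the largest even integer with $K_r\le K^{1/4}$. Then $\log r\ge c\log K$ and $\mathcal S\subset\mathcal P(k,\kappa)$. Put $\delta=1/(4K)\le\varepsilon/4$.

By a volume argument, the set $\{T:e^{-K_r}I_p\preceq T\preceq I_p\}$ contains an operator-norm net of mesh $\delta e^{-K_r}$ with at most $(1+2e^{K_r}/\delta)^{p^2}$ points. This gives a $\delta$-net $\mathcal N$ of $\mathcal S$ in the metric $d$. Since $p\le K_r$,
$$\log|\mathcal N|\le K^{1/2}\big(K^{1/4}+\log9K\big)\le K\le\log\ell .$$
Use $\mathcal N$ as both the target list and the source list. Repeat members as needed to reach length $\ell$, and ignore the repetitions. For $\Sigma\in\mathcal S$, let $\overline\Sigma$ be its nearest point in $\mathcal N$, with ties broken in a fixed order.

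Fix a joint scheme and a value of its seed. Extend its target factors to a rule $\widetilde W$ on $\mathcal S$ by applying (7) to the factor $W_1(\overline\Sigma)$ and the matrix $\Sigma$. Outside $\mathcal S$, let $\widetilde W$ be the symmetric rule. For $\Sigma\in\mathcal S$,
$$\|\widetilde W(\Sigma)\beta_0-W_1(\overline\Sigma)\beta_0\|\le\delta\,\|\beta_0\|_{\overline\Sigma}.$$

Take the triple of Theorem 5 with $\theta=\pi/2$. Put $\varepsilon_*=\varepsilon_r(\pi/2)$, $J=\lceil2\varepsilon_*/\varepsilon\rceil$ and $\Gamma_i=\overline{\Sigma(i/J)}$. Consecutive points are within distance $\varepsilon/2+2\delta\le\varepsilon$, and $\|\beta_0\|_{\Gamma_i}\le e^{(\varepsilon_*+\delta)/2}\le3$. Applying (5) to $\widetilde W$ and averaging over the seed gives
$$\mathbb E\,\rho\big(W_1(\Gamma_0)\beta_0-W_1(\Gamma_J)\beta_0\big)\ge10^{-3}-6\delta\ge10^{-4}.$$
Lemma 10 applies, and $1/J\ge c\min\{1,\varepsilon\log K\}$. Therefore $\mathcal R_\ell\ge c\,\Psi(K)$. ∎
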